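# A Short Proof of the Qualitative Policy Iteration Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative policy iteration computes a set of candidate policies from comparisons of rewards and of transition distributions. The main theorem of Epshteyn and DeJong (2006) says that this set keeps the iterates of myopic policy iteration, and finally an optimal policy, for every Markov Decision Process consistent with the comparisons. We give a short, self-contained proof. It uses one elementary lemma and needs no discount factor, convergence theorem or analysis of successive value estimates. Stochastic dominance is taken in its usual sense, over all upper sets. We show that the original argument also requires this: under the weaker definition printed with it, the theorem has a six-state counterexample.

## 1. Introduction

When the numbers defining a Markov Decision Process (MDP) are known, policy iteration compares two actions by computing their values. An expert may know much less, for example that one throttle setting tends to carry a car higher up a hill than another, but not by how much. Epshteyn and DeJong (2006) showed how to run policy iteration on such knowledge for a *myopic* agent, which ranks sequences of expected rewards lexicographically. Their Theorem 4.2 states that, after each iteration, the resulting candidate set contains the policy that numerical policy iteration would have produced.

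Their argument follows the qualitative and numerical evaluation procedures side by side. It rests on three supporting results:

- a convergence theorem, obtained by reduction to MDPs with a small discount factor (their Theorem 3.2);
- a lemma that strict comparisons between value estimates persist in later sweeps (their Lemma 4.1);
- a strict inequality between expectations under stochastic dominance, which is used without proof.

In this paper, we remove the first two results and prove the third in a few lines. Each table built by the algorithm describes one component of the exact value of every candidate policy, so no value estimates need to be tracked. For optimality, it is enough to look at the candidate whose value agrees longest with the optimal value. The conclusion is slightly stronger than the original: every greedy successor of every candidate survives, and the returned set contains every optimal policy.

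Section 2 discusses earlier work, and Section 3 fixes notation. The whole proof is in Section 4. Section 5 explains where the printed definitions need repair and why, and Section 6 concludes.

## 2. Related Work

The model, the algorithm and the theorem are due to Epshteyn and DeJong (2006), as is the idea of passing comparisons from one step to the next by stochastic dominance. Their paper gives proof sketches and refers to a longer version that we have not been able to consult. Our comparison is with the argument those sketches describe. We know of no later proof.

Stochastic dominance on partially ordered sets is treated by Kamae et al. (1977) and, for finite sets, by Fill and Machida (2001). Decomposing a monotone function into indicators of level sets is the classical way to compare its expectations. We add a small perturbation to obtain strictness. It is also known that testing only principal upper sets gives a weaker order (Massey, 1987). Our counterexample places a standard pair of distributions on a four-element diamond inside a run of the algorithm. The same pair occurs, for another purpose, in Example 1.1 of Fill and Machida.

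Lexicographic objectives have been studied by Gábor et al. (1998) and Shakerinava et al. (2025). There, each component is a return accumulated over time. Here, by contrast, each component belongs to one time step, which turns Bellman's equation into a recursion. Our optimality argument is an extremal form of the familiar contraction argument, with distance measured by the first disagreement. Checking that each symbolic operation preserves truth in every concrete model is the method of abstract interpretation (Cousot & Cousot, 1977). No result from these works is assumed below.

## 3. Preliminaries

An MDP has a finite state set $S$, a finite nonempty set of actions at each state, real rewards $r(s,a)$ and next-state distributions $P_{sa}$. For a distribution $\mu$ on $S$ and a function $f:S\to\mathbb R^k$, write $\mu f=\sum_x\mu(x)f(x)$.

Vectors are compared in the lexicographic order $\preceq$, in which the first differing component decides. This order is total and is preserved by addition and by multiplication by positive scalars. All maxima of vectors refer to it.

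Put $[Kf](s,a)=(r(s,a),\,P_{sa}f)\in\mathbb R^{k+1}$. Starting from empty vectors at $k=0$, define the $k$-step value of a deterministic policy $\pi$ and the optimal $k$-step value by

$$
V_\pi^{k+1}(s)=[KV_\pi^k](s,\pi(s)),\qquad V_*^{k+1}(s)=\max_a\,[KV_*^k](s,a). \tag{1}
$$

Truncation commutes with $K$ and with lexicographic maxima, so each vector extends its predecessor. Let $V_\pi$ and $V_*$ be the resulting vectors of length $N$, the horizon. On vectors of this length, the output of $K$ is cut back to $N$ components. Epshteyn and DeJong assume that $N$ is sufficiently large. We allow any $N\ge |S|^2+3$, including $N=\infty$.

The myopic Bellman equation $V(s)=\max_a[KV](s,a)$, read on its first $k+1$ components, is the second recursion in (1). Hence $V_*$ is its unique solution. A policy $\pi$ is *optimal* if $V_\pi=V_*$.

**Definition 3.1.** A policy $\sigma$ is *greedy for* $\pi$ if $\sigma(s)$ maximizes $[KV_\pi](s,\cdot)$ at every state $s$. *Myopic policy iteration* produces a sequence $\pi_0,\pi_1,\dots$ in which each policy is greedy for the previous one, with ties broken arbitrarily.

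By truncation, a greedy action also maximizes $[KV_\pi^k](s,\cdot)$ for every $k<N$.

Qualitative knowledge is stored in tables, which we do not require to satisfy any order axioms.

**Definition 3.2.** A *table* is a map $C:S\times S\to\{<,=,>,?\}$. It is *true of* $f:S\to\mathbb R^k$ if every entry $C(x,y)$ other than $?$ correctly compares $f(x)$ with $f(y)$. A function is *monotone* for $C$ if the same holds with $<$ and $>$ read as weak inequalities. A set $U\subseteq S$ is an *upper set* if its indicator $\mathbf 1_U$ is monotone.

**Definition 3.3.** A distribution $\nu$ *dominates* $\mu$ with respect to $C$ if $\nu(U)\ge\mu(U)$ for every upper set $U$. The dominance is *strict* if at least one of these inequalities is strict.

The algorithm sees the MDP through two oracles, each of which compares a pair $(x,a)$ with a pair $(y,b)$. The MDP is *consistent* with them if they behave as follows.

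- The *reward oracle* correctly compares $r(x,a)$ with $r(y,b)$.
- The *domain oracle*, given a table $C$, answers $<$ only if $P_{yb}$ strictly dominates $P_{xa}$, answers $>$ only in the reverse case, and answers $=$ only if each dominates the other. It may always answer $?$.

The domain oracle may also work with the restriction of $C$ to a subset containing both supports. In that case, Lemma 4.1 below is applied to that subset.

## 4. Qualitative Policy Iteration

We need one property of dominance.

**Lemma 4.1.** *Let $C$ be true of $f:S\to\mathbb R^k$, where $k\ge1$. If $\nu$ dominates $\mu$ with respect to $C$, then $\mu f\preceq\nu f$. If the dominance is strict, then $\mu f\prec\nu f$.*

*Proof.* Choose a vector $\varepsilon\succ0$ no larger than any positive difference between two values of $f$. Let $U$ be any upper set. Then $g=f-\varepsilon\mathbf 1_U$ is monotone: across an entry $=$, both $f$ and $\mathbf 1_U$ are constant, and across a strict entry, the gap in $f$ is at least $\varepsilon$.

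Let $c_0\prec\dots\prec c_n$ be the values of $g$. The sets $U_i=\{x:g(x)\succeq c_i\}$ are upper sets, and

$$
f=c_0+\sum_{i=1}^n(c_i-c_{i-1})\mathbf 1_{U_i}+\varepsilon\mathbf 1_U .
$$

Taking expectations gives $\nu f-\mu f\succeq(\nu(U)-\mu(U))\,\varepsilon\succeq0$. Under strict dominance, choose $U$ with $\nu(U)>\mu(U)$. $\square$

Thus, given a table true of $f$, every answer of the domain oracle other than $?$ correctly compares the two expectations of $f$.

The algorithm is shown in Figure 1. A candidate set $\Pi$ assigns a set of actions $\Pi(s)$ to each state, and $\pi\in\Pi$ means that $\pi(s)\in\Pi(s)$ for all $s$. The table $C_j$ is the one that Epshteyn and DeJong call $Step\_Order^j$.

> **Evaluation of $\Pi$.**
>
> 1. For each $x,y\in S$, ask the reward oracle to compare $(x,a)$ with $(y,b)$ for all $a\in\Pi(x)$ and $b\in\Pi(y)$. Let $C_0(x,y)$ be the common answer, or $?$ if the answers differ.
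> 2. Form $C_{j+1}$ in the same way, using the domain oracle with the table $C_j$.
> 3. Let $Order(x,y)$ be the first symbol other than $=$ among the entries $C_0(x,y),C_1(x,y),\dots$ computed so far, or $=$ if there is none. Stop when a new table leaves $Order$ unchanged.
>
> **Improvement.** Say that $b$ *beats* $a$ at $s$ if, comparing $(s,a)$ with $(s,b)$, either the reward oracle answers $<$, or it answers $=$ and the domain oracle with the table $Order$ answers $<$. Form $\Pi'(s)$ from all actions available at $s$ by discarding those found to be beaten.
>
> **Iteration.** Start with $\Pi_0=\{\pi_0\}$ and set $\Pi_{t+1}=\Pi_t'$. Stop when $\Pi_{t+1}=\Pi_t$.

*Figure 1. Qualitative policy iteration.*

Each entry of $Order$ changes at most once. An evaluation therefore builds $k\le|S|^2+2<N$ tables.

**Theorem 4.2.** *In any MDP consistent with the oracles, if $\pi\in\Pi$ and $\sigma$ is greedy for $\pi$, then $\sigma\in\Pi'$. Consequently, when qualitative and myopic policy iteration start from the same policy, $\pi_t\in\Pi_t$ after every iteration $t$.*

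*Proof.* Let $u_0,u_1,\dots$ be the components of $V_\pi$. By (1),

$$
u_0(x)=r(x,\pi(x)),\qquad u_{j+1}(x)=P_{x,\pi(x)}\,u_j .
$$

Since $\pi\in\Pi$, any entry $C_j(x,y)$ other than $?$ is the oracle's answer for the actions $\pi(x)$ and $\pi(y)$. So $C_0$ is true of $u_0$, and by Lemma 4.1 and induction, each $C_j$ is true of $u_j$. Taking the first symbol other than $=$ is the rule for lexicographic comparison. Hence $Order$ is true of $V_\pi^k=(u_0,\dots,u_{k-1})$, where $k<N$ is the number of tables built.

If $b$ beats $a$ at $s$, then either $r(s,a)<r(s,b)$, or the rewards are equal and Lemma 4.1 gives $P_{sa}V_\pi^k\prec P_{sb}V_\pi^k$. In both cases $[KV_\pi^k](s,a)\prec[KV_\pi^k](s,b)$. A greedy action is therefore never discarded. The second assertion follows from the first by induction on $t$. $\square$

This is the theorem of Epshteyn and DeJong. Their guarantee on termination follows without any appeal to the convergence of policy iteration.

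**Corollary 4.3.** *Suppose that the algorithm stops and returns $\Pi$. For every consistent MDP, $\Pi$ contains an optimal policy, and in fact contains all of them.*

*Proof.* Let $d(\pi)\le N$ be the number of initial components on which $V_\pi$ and $V_*$ agree at all states. Choose $\pi$ in the finite nonempty set $\Pi$ with $d(\pi)$ largest, and let $\sigma$ be greedy for $\pi$. By Theorem 4.2, $\sigma\in\Pi'=\Pi$, so $m=d(\sigma)\le d(\pi)$. If $m<N$, then $V_\sigma^m=V_\pi^m=V_*^m$, and (1) gives, for every $s$,

$$
V_\sigma^{m+1}(s)=[KV_\pi^m](s,\sigma(s))=\max_a\,[KV_\pi^m](s,a)=V_*^{m+1}(s).
$$

This contradicts the definition of $m$. Hence $d(\pi)=N$, and $\pi$ is optimal.

Any optimal policy $\tau$ satisfies $[KV_*](s,\tau(s))=V_*(s)=\max_a[KV_*](s,a)$. It is therefore greedy for $\pi$, and so belongs to $\Pi$. $\square$

## 5. Scope of the Theorem

Nothing in this section is needed for the proof. It compares our definitions with the printed ones.

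### 5.1. The definition of dominance

Definition 3.3 of Epshteyn and DeJong tests only the *principal* upper sets $\overline O(y)$, consisting of the states at least as good as $y$. For a total order, with or without ties, these are all the nonempty upper sets, and the two definitions agree. The algorithm also produces partial orders, however, and there the difference matters.

**Proposition 5.1.** *If dominance is tested only on principal upper sets, the algorithm can discard the policy chosen by myopic policy iteration and return no optimal policy.*

*Proof.* Consider the following MDP, in which only $h$ offers a choice.

| State | Reward | Next-state distribution |
|---|---|---|
| $w$ | 0 | $w$ |
| $x$ | 0 | $e$ |
| $y$ | 0 | $\frac13w+\frac23h$ |
| $z$ | 0 | $h$ |
| $e$ | 2 | $e$ |
| $h$ | 3 | $\frac12x+\frac12y$ under $a$; $\ \frac12w+\frac12z$ under $b$ |

Start from the policy that chooses $b$, and let the oracle report every dominance that holds. The table $C_0$ is $w=x=y=z<e<h$. The table $C_1$ leaves no tie between distinct states in $Order$, whose final form is

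$$
w<x<z,\qquad w<y<z,\qquad z<e<h,
$$

together with the implied comparisons and $Order(x,y)={?}$.

The principal upper sets of $w,x,y,z,e,h$ have probabilities $1,\frac12,\frac12,0,0,0$ under $a$, and $1,\frac12,\frac12,\frac12,0,0$ under $b$. So $a$ is discarded and the algorithm stops. But the value at $h$ begins $(3,0,2)$ after $a$ and $(3,0,\frac32)$ after $b$, whatever is done later. Thus $a$ is the only greedy action and the only optimal one. $\square$

Testing all upper sets loses no case in which the original argument is valid. For an answer $<$, that argument uses $\mu V<\nu V$ for every nonnegative increasing $V$. Take $V=\mathbf 1_U+\delta\rho$, where $U$ is an upper set and $\rho(x)$ counts the states strictly below $x$. Letting $\delta\downarrow0$ gives $\mu(U)\le\nu(U)$. A principal set witnessing strictness is also a witness in our sense. For an answer $=$, the definitions agree: equal probabilities on principal upper sets give, by subtraction from the top down, equal probabilities on every class of tied states.

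The test used for mountain car and cart pole (their Proposition 6.1) also gives dominance in our sense. There, the two next states are functions $X_1(F)$ and $X_2(F)$ of a common random force. The test requires that $X_1(F)\in\overline O(y)$ imply $X_2(F)\in\overline O(y)$ for all $y$. Taking $y=X_1(F)$ shows that $X_2(F)$ is always at least as good as $X_1(F)$. Every upper set containing $X_1(F)$ therefore contains $X_2(F)$.

### 5.2. The pseudocode

The original Figure 2, in the copy available to us, cannot be taken literally. For example, its improvement loop ranges over an empty set, and its evaluation loop overwrites settled entries. Our Figure 1 follows the accompanying proof, in which $Order$ tracks the lexicographic order and actions are eliminated by strict dominance. We have also included a comparison of immediate rewards. Each of these conventions is needed.

- *Settled entries are kept.* Suppose that $a$ and $b$ have equal immediate rewards, $a$ leads to the reward stream $2,0,0,\dots$, and $b$ leads to $1,1,1,\dots$. Then $a$ is better, although every table after the first favors the successor of $b$.
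- *Tied actions are kept.* Numerical policy iteration may choose either of two identical actions.
- *Immediate rewards are compared first.* This has no effect when rewards depend only on the state. Otherwise, an action paying $2$ and then nothing would lose to one paying $0$ and then $1$ forever.

## 6. Conclusion

The correctness of qualitative policy iteration comes down to one invariant: the $j$th table is true of the $j$th expected reward of every candidate policy. A level-set decomposition preserves this invariant and shows that greedy actions survive. On termination, the candidate set is closed under greedy improvement, and its member closest to the optimal value must be optimal.
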